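\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PLI}{P\L{}I}
\newcommand{\gPLI}{\textit{g}P\L{}I}
\newcommand{\satPLI}{\textit{sat}P\L{}I}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\allowdisplaybreaks

\title{On the Least Degree of a Plant-Independent Polynomial Parameterization with Global Exponential Convergence for the LQR Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
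Factorizing the feedback gain makes the gradient flow of the scalar continuous-time linear quadratic regulator (LQR) converge exponentially, but in general only almost globally, because the factorization can create a saddle. We ask whether another polynomial parameterization, chosen without knowledge of the plant, can remove the word ``almost''. For every number of states and inputs, the least degree that does so is three. For every parameterization of degree at most two, with any number of parameters, some stabilizable plant has either a non-optimal equilibrium or a half-line on which the cost is unbounded and the gradient is bounded. Moreover, over a fixed compact family of stable plants, the worst-case time to reach a sufficiently small accuracy is at least linear in the initial gap, just as without reparameterization. In contrast, $K=W+WW^\top W$ gives global exponential convergence for every stabilizable plant with positive definite cost weights. On the compact family we also determine the best uniform gradient-dominance exponent at every degree. An even degree is never better than the odd degree below it, for a topological reason.
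\end{abstract}

\section{Introduction}\label{sec:intro}

Policy optimization designs a controller by following the gradient of the closed-loop cost. For the linear quadratic regulator (LQR), its analysis rests on the Polyak--\L{}ojasiewicz inequality (\PLI) \cite{polyak,fazel}. In continuous time, the LQR cost satisfies this inequality on each sublevel set \cite{bu,fatkhullin} and satisfies a saturated version (\satPLI) everywhere \cite{cui}. The global version (\gPLI) fails, because the gradient can stay bounded at high gain \cite{remarks}. A large initial cost may therefore decrease only linearly in time.

Wafi, de Oliveira and Sontag \cite{wafi} showed that this behavior depends on how the gain is parameterized. They proved that the substitution $k\mapsto k^2$ upgrades a \satPLI{} to a \gPLI{} for a class of costs on a half-line. For the scalar LQR, they proved that a two-layer linear network $k=k_2k_1$ satisfies a \gPLI{} on invariant sets that stay away from the stable manifold of its saddle. They present the saddle as the trade-off for the faster convergence, and they observe both effects numerically for multivariable plants.

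This paper determines whether that trade-off is necessary. We allow the gain to be any polynomial function of any number of parameters. As in model-free learning, the polynomial must be chosen before the plant is known. Degree two already includes two-layer linear networks of every width, with or without skip connections, offsets, fixed mixing matrices and shared weights. We prove three results, each valid for all state and input dimensions.

First, \emph{degree two cannot remove the ``almost''}. Every quadratic parameterization violates the \gPLI{} on some stabilizable plant (Theorem~\ref{thm:quad}). Over a fixed compact family of stable plants, its worst-case time to reach a small enough accuracy is at least linear in the initial gap (Corollary~\ref{cor:time}).

Second, \emph{degree three can}. The map $K=W+WW^\top W$ is a three-layer network with shared weights and a skip connection. It satisfies a \gPLI{} on its whole admissible set, for every stabilizable plant and all positive definite cost weights (Theorem~\ref{thm:odd}).

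Third, \emph{the obstruction is one of parity}. Consider inequalities that reduce to a \PLI{} near the optimum and bound the gradient below by the $\alpha$-th power of the gap at high cost. With constants uniform over the same compact family, the best exponent at degree $D$ is $\alpha=1-1/\nu$, where $\nu$ is the largest odd integer not exceeding $D$ (Corollary~\ref{cor:exponent}).

Earlier convergence results treat one architecture at a time. They include almost-everywhere convergence for LQR with one linear hidden layer \cite{automatica}, ReLU policies for scalar LQR \cite{relu}, and rates for linear networks whose underlying loss already satisfies a \PLI{} \cite{min,zhang,mamun}. Skip connections are a known remedy for spurious critical points \cite{hardt}, and \cite{levin} characterizes the parameterizations that create none for any cost. The topology of functions satisfying global gradient-dominance inequalities is studied in \cite{boumal,sontag}. One step of our argument, that the flow forces the set of minimizers to be contractible, is in the spirit of those papers. We are not aware of an earlier lower bound that covers all parameterizations of a given degree.

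Section~\ref{sec:framework} sets up the problem and gives a scalar example. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} examines their hypotheses through examples, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

\section{Theoretical Framework}\label{sec:framework}

\subsection{Preliminaries}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_2$ for the operator norm. Fix $m,n\ge1$. An \emph{LQR problem} consists of a stabilizable plant $\dot x=Ax+Bu$, with $x\in\R^n$, $u\in\R^m$ and $x(0)\sim\mathcal N(0,I)$, together with weights $Q,R\succ0$.

Let $\mathcal K$ be the set of gains $K\in\R^{m\times n}$ for which $A_K:=A-BK$ is Hurwitz. The cost of $u=-Kx$ is
\[
J(K)=\tr P_K=\tr\big[(Q+K^\top RK)Y_K\big],
\]
where
\begin{align*}
A_K^\top P_K+P_KA_K+Q+K^\top RK&=0,\\
A_KY_K+Y_KA_K^\top+I&=0.
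\end{align*}
Thus $J$ is a rational function on the open semialgebraic set $\mathcal K$. We use the following standard facts \cite{bu,fatkhullin,cui}. The sublevel sets of $J$ are compact. Its only critical point is the Riccati gain $K^*$, where it attains its minimum $\underline J$. Its gradient is
\begin{equation}\label{eq:grad}
\nabla J(K)=2(RK-B^\top P_K)Y_K .
\end{equation}
The next estimates are also standard. We include a proof because we need their constants.

\begin{lemma}\label{lem:basic}
For every $K\in\mathcal K$,
\begin{align}
J(K)&\ge \frac{\tr(Q+K^\top RK)}{2\|A_K\|_2},\label{eq:coercive}\\
J(K)-\underline J&\le\|R^{-1}\|_2\|Y_{K^*}\|_2\|A_K\|_2^2\,\|\nabla J(K)\|^2.\label{eq:localPL}
\end{align}
\end{lemma}

\begin{problem}\label{prob:main}
A \emph{parameterization} is a polynomial map $\phi:\R^p\to\R^{m\times n}$, with $p\ge1$ arbitrary. Given an LQR problem, let $\mathcal X:=\phi^{-1}(\mathcal K)$ and $\cL:=J\circ\phi$, and define the gap $\theta:=\cL-\underline J$. We study the gradient flow
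\begin{equation}\label{eq:flow}
\dot w=-\nabla\cL(w)=-\phi'(w)^\top\nabla J(\phi(w)),\quad w(0)\in\mathcal X,
\end{equation}
where $\phi'(w)$ is the Jacobian of $\phi$.
\end{problem}

Along \eqref{eq:flow} we have $\dot\theta=-\|\dot w\|^2$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\Big(\int_0^t\|\dot w\|\,ds\Big)^2\le t\,\theta(w(0)).
\end{equation}
Since $\phi(w(t))$ also stays in a compact subset of $\mathcal K$, solutions exist for all $t\ge0$.

\begin{definition}[$\alpha$-\PLI]\label{def:PLI}
For $\alpha\ge0$, let $\omega_\alpha(s)=\sqrt s$ for $0\le s\le1$ and $\omega_\alpha(s)=s^\alpha$ for $s\ge1$. The cost $\cL$ satisfies an \emph{$\alpha$-\PLI} with constant $\mu>0$ if
\[
\|\nabla\cL(w)\|\ge\mu\,\omega_\alpha(\theta(w))\qquad\forall w\in\mathcal X.
\]
\end{definition}

Up to constants, $\alpha=0$ is the \satPLI{} and $\alpha=1/2$ is the \gPLI. Following \cite{remarks,wafi}, the flow is \emph{globally exponentially cost stable} (GECS) if, for some $\lambda>0$, every solution satisfies $\theta(w(t))\le e^{-\lambda t}\theta(w(0))$. This is equivalent to the \gPLI{} \cite{remarks}: differentiate at $t=0$ for one direction, and use Gr\"onwall's inequality for the other.

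\begin{definition}[universal parameterization]
A parameterization is \emph{universal} if, for every LQR problem with $n$ states and $m$ inputs, $\mathcal X$ is nonempty and \eqref{eq:flow} is GECS. The rate $\lambda$ may depend on the problem.
\end{definition}

\subsection{Motivating example}\label{subsec:example}

Take $\dot x=-x+u/2$ with $Q=R=1$. In terms of $z=k+2>0$,
\[
J=z+\frac5z-4,\qquad J'=1-\frac5{z^2},\qquad J-\underline J=\frac{(z-\sqrt5)^2}{z}.
\]
In particular, $(J')^2\ge(J-\underline J)/z$.

With $k=w_1w_2$, the origin is a non-optimal equilibrium. The obvious repair is a skip connection, $k=w_0+w_1w_2$, which has no such equilibrium. But now the line $w_1=w_2=0$ is invariant, and the original flow runs on it. There $0\le J'<1$ for $k\ge k^*$, so the gap decreases by at most one unit per unit time.

With $k=w+w^3$ neither defect occurs. Since $z\le2+\frac12(1+w^2)^2\le\frac52(1+3w^2)^2$, we obtain
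\[
\cL'(w)^2\ge\frac{(1+3w^2)^2}{z}\,\theta(w)\ge\frac25\,\theta(w)\qquad\forall w\in\mathcal X.
\]
The next section shows that this pattern holds for all quadratic maps and in every dimension.

\section{The Reparameterized LQR Problem}\label{sec:main}

We begin by showing that every quadratic parameterization has a spurious equilibrium or a slow line, as in the example.

\begin{theorem}\label{thm:quad}
Let $\phi$ have degree at most two. There is an LQR problem with $Q=I$, $R=I$ and $B\ne0$ for which one of the following holds:
\begin{enumerate}
\item $\cL$ has a critical point with positive gap; or
\item $\mathcal X$ contains a half-line $\{w_0+tv:t\ge0\}$ along which $\cL\to\infty$ while $\nabla\cL$ stays bounded.
\end{enumerate}
In either case, $\cL$ satisfies no $\alpha$-\PLI{} with $\alpha>0$.
\end{theorem}

The positive results come from the following criterion.

\begin{proposition}\label{prop:proper}
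Let $\phi$ be a parameterization such that $\|w\|^\nu\le C(1+\|\phi(w)\|)$ on $\R^p$, for some $\nu\ge1$ and $C>0$. Consider any LQR problem for which $\phi'(w)$ is onto at every $w\in\mathcal X$. Then $\cL$ satisfies a $(1-1/\nu)$-\PLI.
\end{proposition}

For odd $\nu\ge1$, define a map on $\R^{m\times n}$ by
\begin{equation}\label{eq:odd}
\phi_\nu(W):=W+(WW^\top)^{(\nu-1)/2}\,W .
\end{equation}
To compare parameterizations quantitatively, we test them on the compact family of LQR problems
\[
\cF:\qquad A=-I,\quad Q=I,\quad R=I,\quad \|B\|_2\le\tfrac12 .
\]
All of these plants are open-loop stable, and only the input matrix is unknown.

\begin{theorem}\label{thm:odd}
Let $\nu$ be odd and $\phi=\phi_\nu$. For every LQR problem, $\mathcal X$ is nonempty and $\cL$ satisfies a $(1-1/\nu)$-\PLI. One constant $\mu=\mu(m,n,\nu)$ serves for all problems in $\cF$.
\end{theorem}

\begin{corollary}\label{cor:three}
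For all $m,n\ge1$, the least degree of a universal parameterization is three. Moreover, for each LQR problem there is $\lambda>0$ such that every solution of \eqref{eq:flow} with $\phi=\phi_3$ satisfies
\[
\theta(w(t))\le e^{3-\lambda t}\qquad\forall t\ge3/\lambda ,
\]
whatever its initial cost.
\end{corollary}

Theorem~\ref{thm:quad} rules out a pointwise inequality. It leaves open whether solutions might cross the slow regions quickly, and it says nothing about higher degrees. To settle both points on $\cF$, we measure the solutions themselves.

\begin{definition}[worst-case time and length]\label{def:worst}
For $\ell>\eta>0$, consider all problems in $\cF$ and all solutions of \eqref{eq:flow} with initial gap at most $\ell$. Let $T_\phi(\ell,\eta)$ be the supremum of the first time at which the gap is at most $\eta$. Let $\Lambda_\phi(\ell,\eta)$ be the supremum of the length traveled up to that time. Both are $+\infty$ if some such solution never reaches gap $\eta$.
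\end{definition}

The lower bound comes from a property of polynomial maps that does not involve the LQR. Call $K^\circ$ a \emph{tame value} of a polynomial map $\phi:\R^p\to\R^d$, with constants $\rho,r_0>0$, if the following hold at each $w$ with $\|\phi(w)-K^\circ\|\le2\rho$:
\begin{itemize}
\item $\phi$ is a submersion at $w$;
\item if $\|w\|\ge r_0$, then $(\phi,\|\cdot\|^2)$ is a submersion at $w$.
\end{itemize}

\begin{proposition}\label{prop:parity}
Let $\phi:\R^p\to\R^d$ be a polynomial map of degree at most $D$, where $D\ge2$ is even and $p,d\ge1$.
\begin{enumerate}
\item The tame values of $\phi$ are dense in $\R^d$.
\item Fix a tame value $K^\circ$ with constants $\rho,r_0$, fix $C\ge1$, and put $X_s:=\{w:\|\phi(w)-K^\circ\|\le s\}$. There is $c>0$ such that the following holds for all large $\ell$. If a homotopy $h_t:X_\ell\to X_{C\ell}$, $t\in[0,1]$, starts at the inclusion and satisfies $h_1(X_\ell)\subseteq X_\rho$ and $h_1|_{X_0}=\mathrm{id}$, then
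\[
\sup_{t,w}\|h_t(w)-w\|>c\,\ell^{1/(D-1)} .
\]
\end{enumerate}
\end{proposition}

The growth of $\phi$ alone would suggest the scale $\ell^{1/D}$. The larger scale arises because the terms of degree $D$ are even. The points $w$ and $-w$ then have nearly the same image until the terms of degree $D-1$ become comparable to $\ell$. Applying the proposition to a homotopy assembled from the gradient flows of the plants in $\cF$ gives the main lower bound.

\begin{theorem}\label{thm:length}
Let $\phi$ have degree at most $D$, where $D\ge1$, and let $\nu$ be the largest odd integer with $\nu\le D$. There are $\eta\in(0,1)$ and $c>0$, depending on $\phi$, such that
\[
\Lambda_\phi(\ell,\eta)\ge c\,\ell^{1/\nu}\qquad\text{for all large }\ell.
\]
The order is sharp: $\Lambda_{\phi_\nu}(\ell,\eta)=O(\ell^{1/\nu})$ as $\ell\to\infty$, uniformly in $\eta$.
\end{theorem}

\begin{corollary}\label{cor:time}
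If $\phi$ has degree at most two, there are $\eta,c>0$ such that $T_\phi(\ell,\eta)\ge c\,\ell$ for all large $\ell$. On the other hand, for some $C=C(m,n)$ and all $\eta<1\le\ell$,
\begin{align*}
T_{\phi_1}(\ell,\eta)&\le C\big(\ell+\log(1/\eta)\big),\\
T_{\phi_3}(\ell,\eta)&\le C\big(1+\log(1/\eta)\big).
\end{align*}
\end{corollary}

The map $\phi_1(W)=2W$ is the standard formulation up to a rescaling of time. Hence no quadratic parameterization improves the order of its worst-case dependence on the initial gap over $\cF$.

\begin{corollary}\label{cor:exponent}
Let $D$ and $\nu$ be as in Theorem~\ref{thm:length}, and let $\alpha\ge0$. Some parameterization of degree at most $D$ satisfies an $\alpha$-\PLI{} with one constant for all problems in $\cF$ if and only if $\alpha\le1-1/\nu$.
\end{corollary}

For $D=1,\dots,6$, the optimal exponents are therefore $0,\,0,\,\frac23,\,\frac23,\,\frac45,\,\frac45$.

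\begin{remark}[The hard plants]
Theorem~\ref{thm:quad} provides a single plant. In Theorem~\ref{thm:length} and its corollaries, the hard plant may depend on $\ell$. The time bound does not rely on uncontrollability. Having gap larger than $\eta$ at a given finite time is an open condition on $(A,B,w(0))$, so it persists for controllable plants arbitrarily close to $\cF$.
\end{remark}

\section{Analytical Examples}\label{sec:examples}

We give three examples that clarify the hypotheses above.

\emph{Prior knowledge makes degree two sufficient.} Fix $K_0$ and $E$ in $\R^{m\times n}$ with $\|E\|=1$. For $y\in\R$ and $V\perp E$, let
\[
\phi(y,V)=K_0+(y^2-\|V\|^2)E+2yV .
\]
On each plane through $E$ this is complex squaring. Hence $\phi$ is onto and $\|\phi-K_0\|=y^2+\|V\|^2$. If $y\neq0$, a vector $(\dot y,\dot V)$ in the kernel of $\phi'$ satisfies $\dot V=-\dot yV/y$ and $\dot y(y^2+\|V\|^2)=0$, so it vanishes. All critical values therefore lie on the ray $\{K_0-sE:s\ge0\}$.

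By Proposition~\ref{prop:proper} with $\nu=2$, the \gPLI{} holds on all of $\mathcal X$ whenever no gain on this ray is stabilizing. It is enough that $\tr(BE)\ge0$ and $\tr(A-BK_0)\ge0$, which can be arranged for any known plant with $B\ne0$. This is a multivariable LQR counterpart of the substitution $k\mapsto k^2$ in \cite{wafi}. It also shows that plant-independence is essential to our lower bounds. The role of the unknown input direction recalls Nussbaum's obstruction to rational adaptive stabilizers \cite{nussbaum}.

\emph{The slow line need not come from a skip connection.} Let $m=2$ and $n=1$, and let $O$ be the planar rotation by a right angle. Define $\phi(y,v)=(yI+O)v$ on $\R\times\R^2$. This is a submersion, and no direction in parameter space enters it only linearly. For the plant $\dot x=-x+u_1/2$, consider the line $y=0$, $v=kO^\top e_1$. On it, $\phi=ke_1$ and $\nabla\cL=J'(k)\,(0,O^\top e_1)$, with $J'$ as in Section~\ref{subsec:example}. The line is thus invariant and carries the slow scalar flow.

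\emph{At higher degree the saddle can move to infinity.} For the plant of Section~\ref{subsec:example}, take $\phi=w_1+w_1^3w_2$. Its gradient $(1+3w_1^2w_2,\;w_1^3)$ never vanishes. Writing $g=\|\nabla\phi\|$, we have $|\phi|\le g^{1/3}(2+g)/3$. So $\|\nabla\cL\|\ge c\,\cL^{3/4}$ at large gains, which exceeds the exponent $2/3$ of Corollary~\ref{cor:exponent}. The price is paid at low cost. On the curve $w_2=-1/(3w_1^2)$ we have $\phi=2w_1/3$ and $g=|w_1|^3$. As $w_1\to0$, the gradient of $\cL$ tends to zero while the gap tends to $J(0)-\underline J>0$. Thus the mere absence of spurious equilibria cannot replace the low-cost part of Definition~\ref{def:PLI}.

\section{Conclusion and Future Work}\label{sec:conclusion}

The trade-off observed in \cite{wafi} cannot be avoided by any plant-independent quadratic parameterization, however many parameters it has. A cubic map avoids it for every LQR problem as defined here. On the family $\cF$, the optimal exponent at every degree is attained by the odd maps \eqref{eq:odd}.

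Several questions remain. We do not know whether a single plant always witnesses Theorem~\ref{thm:length}. Outside $\cF$, our proof gives no explicit constant in Theorem~\ref{thm:odd}. The cubic map shares weights between layers, and we have not determined the least depth needed without sharing. Finally, all results concern gradient flows, and their discretizations require a separate analysis.

\appendix[Proofs]

\subsection*{Proof of Lemma~\ref{lem:basic}}

Let $y$ be a unit eigenvector of $Y_K$ with eigenvalue $\lambda>0$. The Lyapunov equation gives $2\lambda\,y^\top A_Ky=-1$. Hence $Y_K\succeq I/(2\|A_K\|_2)$, which proves \eqref{eq:coercive}.

Put $E=RK-B^\top P_K$ and $\Delta=K^*-K$. Subtracting the equations for $P_{K^*}$ and $P_K$ gives
\begin{align*}
\underline J-J(K)&=\tr\big[(\Delta^\top R\Delta+\Delta^\top E+E^\top\Delta)Y_{K^*}\big]\\
&\ge-\tr\big[E^\top R^{-1}E\,Y_{K^*}\big].
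\end{align*}
By \eqref{eq:grad} and the bound on $Y_K$, we have $\|E\|\le\|A_K\|_2\|\nabla J(K)\|$. This proves \eqref{eq:localPL}. \qed

\subsection*{Proof of Theorem~\ref{thm:quad}}

\textbf{First case: $\phi'(w_0)$ is not onto for some $w_0$.} Let $K_0=\phi(w_0)$. Choose $G\neq0$ with $\phi'(w_0)^\top G=0$, scaled so that $G\ne2K_0$. Define
\[
B^\top=(K_0-\tfrac12G)(I+K_0^\top K_0)^{-1},\qquad A=BK_0-\tfrac12I .
\]
Then $A_{K_0}=-I/2$, $Y_{K_0}=I$ and $P_{K_0}=I+K_0^\top K_0$. By \eqref{eq:grad}, $\nabla J(K_0)=G$. So $K_0$ is not optimal, while $\nabla\cL(w_0)=0$.

\textbf{Second case: $\phi'(w)$ is onto for every $w$.} We first find a line on which $\phi$ is affine, and then build a plant adapted to it.

\emph{The line.} Write $\phi(w)=\phi(0)+\phi'(0)w+q(w,w)$, with $q$ symmetric and bilinear. For $G\in\R^{m\times n}$, let $H_G$ be the symmetric $p\times p$ matrix of the form $\langle G,q(\cdot,\cdot)\rangle$. Then
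\begin{equation}\label{eq:adjoint}
\phi'(w)^\top G=\phi'(0)^\top G+2H_Gw .
\end{equation}
Choose $G\neq0$ for which $H_G$ has the largest possible rank. Since \eqref{eq:adjoint} never vanishes, $\phi'(0)^\top G\notin\ran H_G$. So there is a unit vector $v\in\ker H_G$ with $\langle G,\phi'(0)v\rangle\ne0$.

We claim that $q(v,v)=0$, by a classical maximal-rank argument (cf.\ \cite{flanders}). Otherwise $v^\top H_{G'}v\ne0$ for some $G'$. The form $H_{G+\epsilon G'}$, restricted to $\ran H_G\oplus\R v$, then has determinant
\[
\epsilon\,(v^\top H_{G'}v)\det\big(H_G|_{\ran H_G}\big)+O(\epsilon^2).
\]
This is nonzero for small $\epsilon\neq0$, contradicting the maximality of the rank.

The set $\{\phi'(w)v:w\in\R^p\}=\phi'(0)v+2q(\R^p,v)$ is an affine space. It does not contain $0$, because $\langle G,\cdot\rangle$ is a nonzero constant on it. Let $K_1=\phi'(w_0)v\neq0$ be its point of least norm. Then $K_1\perp q(\R^p,v)$, that is, $H_{K_1}v=0$. With $K_0=\phi(w_0)$, we conclude that for all $t$,
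\begin{equation}\label{eq:line}
\begin{aligned}
\phi(w_0+tv)&=K_0+tK_1,\\
\phi'(w_0+tv)^\top K_1&=\phi'(w_0)^\top K_1 .
\end{aligned}
\end{equation}

\emph{The plant.} Orthogonal changes of state and input coordinates preserve the identity weights, the law of $x(0)$ and all norms. We may therefore assume that
\[
K_1=\begin{bmatrix}S&0\\0&0\end{bmatrix},\qquad
K_0=\begin{bmatrix}k_{11}&k_{12}\\k_{21}&k_{22}\end{bmatrix},
\]
where $S\succ0$ is diagonal. Blocks of size zero are omitted. Define
\begin{gather*}
M=I+k_{12}^\top k_{12}+k_{22}^\top k_{22},\\
B=\begin{bmatrix}S^{-1}&0\\0&2M^{-1}k_{22}^\top\end{bmatrix},\qquad A=BK_0-I .
\end{gather*}
For $K=K_0+tK_1$ with $t\ge0$, the matrix $A_K=-\diag((1+t)I,\,I)$ is Hurwitz, and $2Y_K=\diag((1+t)^{-1}I,\,I)$.

The blocks $(1,1)$, $(1,2)$ and $(2,2)$ of $P_K$ are those of $I+K^\top K$ divided by $2+2t$, $2+t$ and $2$, respectively. As $t\to\infty$, they are
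\[
\tfrac t2S^2+O(1),\qquad Sk_{12}+O(1/t),\qquad \tfrac12M .
\]
It follows that $J(K)=\frac t2\|K_1\|^2+O(1)$ and
\[
K-B^\top P_K=\begin{bmatrix}\frac t2S+O(1)&O(1/t)\\O(1)&0\end{bmatrix}.
\]
By \eqref{eq:grad}, $\nabla J(K)=\frac12K_1+O(1/t)$. Since $\phi'(w_0+tv)=O(t)$, the second identity in \eqref{eq:line} gives $\nabla\cL(w_0+tv)=O(1)$. \qed

\subsection*{Proof of Proposition~\ref{prop:proper}}

\textbf{High cost.} We first show that there are $c>0$ and $\ell_0$ such that
\begin{equation}\label{eq:BL}
(1+\|w\|)\,\|\nabla\cL(w)\|\ge c\,\cL(w)\quad\text{if }\cL(w)\ge\ell_0 .
\end{equation}
This is an inequality of Bochnak--\L{}ojasiewicz type, taken at infinity. It is related to the theory of asymptotic critical values \cite{kos}, and we prove it by the usual curve-selection argument.

If \eqref{eq:BL} fails for all $c$ and $\ell_0$, then for every $s\ge1$ there is $w(s)\in\mathcal X$ with
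\[
\cL(w(s))\ge s,\quad (1+\|w(s)\|)\|\nabla\cL(w(s))\|\le\frac{\cL(w(s))}s .
\]
These conditions are semialgebraic, so $w(s)$ can be chosen semialgebraic in $s$. A semialgebraic function of one variable has a convergent Puiseux expansion at infinity \cite{bcr}. Hence, for large $s$, we have $s\|w'(s)\|\le C_1\|w(s)\|$ for some $C_1$. Also, $\cL(w(s))$ has leading term $as^\gamma$ with $a>0$ and $\gamma\ge1$. Therefore, for large $s$,
\[
\tfrac12\cL(w(s))\le s\,\frac{d}{ds}\cL(w(s))\le\frac{C_1}{s}\,\cL(w(s)),
\]
which is impossible. This proves \eqref{eq:BL}, and we may take $\ell_0\ge\underline J+1$.

By \eqref{eq:coercive}, $\|K\|\le C_2(1+J(K))$ on $\mathcal K$. The growth hypothesis then gives $1+\|w\|\le C_3\cL(w)^{1/\nu}$ when $\cL(w)\ge\ell_0$. With \eqref{eq:BL}, this yields $\|\nabla\cL\|\ge(c/C_3)\,\theta^{1-1/\nu}$ on that region.

\textbf{Low cost.} The map $\phi$ is proper, so $\{\cL\le\ell_0\}$ is compact. On this set, $\|\phi'(w)^\top G\|\ge c'\|G\|$ for some $c'>0$ and all $G$. By \eqref{eq:localPL}, $\|\nabla\cL\|\ge c''\sqrt\theta$ there. Finally, $\sqrt s$ dominates a positive multiple of $\omega_{1-1/\nu}(s)$ on $[0,\ell_0]$. \qed

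\subsection*{Estimates for the family $\cF$}

We identify a problem in $\cF$ with its matrix $B$ and write $J_B$, $\underline J_B$ and $K_B^*$ accordingly.

\begin{lemma}\label{lem:family}
The following statements hold.
\begin{enumerate}
\item If $B\in\cF$ and $K$ is stabilizing, then $\|K\|\le2J_B(K)$. Also, $\underline J_B\le n/2$.
\item For any $K$, let $\beta(K):=\frac12(I+K^\top K)^{-1/2}K^\top$. Then $\beta(K)\in\cF$, the gain $K$ stabilizes this plant, and $J_{\beta(K)}(K)\le n(1+\|K\|)$.
\item The map $B\mapsto K_B^*$ sends $0$ to $0$ and is a local diffeomorphism there.
\item If $B\in\cF$ and $K$ is stabilizing, then $\langle\nabla J_B(K),K\rangle\ge\frac12J_B(K)-n$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) By \eqref{eq:coercive}, $J_B(K)\ge(1+\|K\|^2)/(2+\|K\|)\ge\|K\|/2$. Moreover, $J_B(0)=n/2$.

2) Clearly $\|\beta(K)\|_2\le1/2$. Let $S=(I+K^\top K)^{1/2}$, with eigenvalues $s_i\in[1,1+\|K\|]$. The closed-loop matrix $-I-\frac12(S-S^{-1})$ is Hurwitz, and
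\[
J_{\beta(K)}(K)=\sum_{i=1}^n\frac{s_i^2}{2+s_i-1/s_i}\le\sum_{i=1}^ns_i .
\]

3) The Riccati equation $I-2P-PBB^\top P=0$ has the positive solution $P=(I+(I+BB^\top)^{1/2})^{-1}$. So $K_B^*=B^\top P$ is smooth in $B$, with derivative $B\mapsto B^\top/2$ at $0$.

4) Write $P=P_K$, $Y=Y_K$, $J_x=\tr Y$ and $J_u=\tr(KYK^\top)$, so that $J_B=J_x+J_u$. The trace of the equation for $Y$ gives
\[
2J_x=n-2\tr(BKY)\le n+\sqrt{J_xJ_u}\le n+\tfrac12J_B .
\]
Since $BK=-I-A_K$, the equation for $P$ gives $2\tr(K^\top B^\top PY)=J_B-2\tr(PY)$. By \eqref{eq:grad},
\begin{align*}
\langle\nabla J_B,K\rangle&=2J_u-J_B+2\tr(PY)\\
&\ge J_B-2J_x\ge\tfrac12J_B-n .\qedhere
\end{align*}
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:odd}}

Let $W=U\diag(\sigma_i)V^\top$ be a singular value decomposition. Then $\phi_\nu(W)=U\diag(\sigma_i+\sigma_i^\nu)V^\top$. So $\phi_\nu$ is onto and $\|W\|^\nu\le C\|\phi_\nu(W)\|$ for some $C$.

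The map $\phi_\nu$ is the gradient of $\frac12\|W\|^2+\frac1{\nu+1}\sum_i\sigma_i^{\nu+1}$. The second term is convex, being a multiple of a power of a Schatten norm. Hence $\phi_\nu'(W)$ is symmetric and $\phi_\nu'(W)\succeq I$. Proposition~\ref{prop:proper} now gives the first claim.

For uniformity on $\cF$, let $K=\phi_\nu(W)$. All constants below depend only on $m,n,\nu$.

\textbf{Case $\cL(W)\le4n$.} We have $\|Y_{K^*}\|_2\le\underline J_B\le n/2$ and, by Lemma~\ref{lem:family}(1), $\|A_K\|_2\le1+4n$. So \eqref{eq:localPL} gives
\[
\|\nabla\cL\|\ge\|\nabla J_B\|\ge c\sqrt\theta\ge c'\omega_{1-1/\nu}(\theta).
\]

\textbf{Case $\cL(W)\ge4n$.} Here $\theta\ge1$. Define
\[
\Xi=U\diag\Big(\frac{\sigma_i+\sigma_i^\nu}{1+\nu\sigma_i^{\nu-1}}\Big)V^\top .
\]
Then $\phi_\nu'(W)\Xi=K$ and $\|\Xi\|\le\|W\|$. By Lemma~\ref{lem:family}(4),
\[
\|W\|\,\|\nabla\cL\|\ge\langle\nabla\cL,\Xi\rangle=\langle\nabla J_B,K\rangle\ge\cL/4 .
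\]
By Lemma~\ref{lem:family}(1), $\|W\|\le(2C\cL)^{1/\nu}$. Hence $\|\nabla\cL\|\ge c''\theta^{1-1/\nu}$. \qed

\subsection*{Proof of Corollary~\ref{cor:three}}

Theorem~\ref{thm:quad} excludes degree at most two. By Theorem~\ref{thm:odd}, $\phi_3$ gives a $\frac23$-\PLI{} with some constant $\mu$. Since $\omega_{2/3}\ge\omega_{1/2}$, the map $\phi_3$ is universal.

Put $\lambda=\mu^2$. While $\theta\ge1$, we have $\frac{d}{dt}\theta^{-1/3}\ge\lambda/3$. So $\theta\le1$ at time $3/\lambda$, and from then on $\dot\theta\le-\lambda\theta$. \qed

\subsection*{Proof of Proposition~\ref{prop:parity}}

\textbf{First claim.} By the semialgebraic Sard theorem \cite{bcr}, the critical values of a polynomial map lie in the zero set of a nonzero polynomial. Let $b(K)$ be such a polynomial for $\phi$. Let $\sum_{j\le N}a_j(K)s^j$, with $a_N\not\equiv0$, be one for $(\phi,\|\cdot\|^2)$.

The points $K^\circ$ with $b(K^\circ)a_N(K^\circ)\neq0$ are dense. On a small closed ball around such a point, $b$ does not vanish and the roots $s$ of the second polynomial are uniformly bounded. So $K^\circ$ is tame.

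\textbf{Tools for the second claim.} Homology and cohomology have coefficients in $\mathbb Z_2$. Let $\Ball_r\subset\R^p$ be the open ball of radius $r$ about $0$, and let $u$ generate $H^d(\R^d,\R^d\setminus0)$. We use three classical results.

\emph{(T1) Alexander duality} \cite[Ch.~6]{spanier}. For a closed semialgebraic set $X\subseteq\R^p$,
\[
H^j(\Ball_r,\Ball_r\setminus X)\cong H_{p-j}(X,X\setminus\Ball_r).
\]
The isomorphism commutes with the maps induced by enlarging $X$ and shrinking $r$. It is duality in the sphere $S^p$ for the compact triangulable pair $(X\cup(S^p\setminus\Ball_r),\,S^p\setminus\Ball_r)$, followed by excision.

\emph{(T2) Thom isomorphism} \cite[\S\S10--11]{ms}. Let $0$ be a regular value of a smooth map $\psi:\Ball_r\to\R^d$, with fiber $Z$. Then $H^j(\Ball_r,\Ball_r\setminus Z)\cong H^{j-d}(Z)$, and $\psi^*u$ corresponds to $1\in H^0(Z)$.

\emph{(T3) Gysin sequence} \cite[\S12]{ms}. A double cover $\pi:\Omega\to\bar\Omega$ gives, for each $j$, an exact sequence
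\[
H^j(\bar\Omega)\xrightarrow{\pi^*}H^j(\Omega)\to H^j(\bar\Omega)\to H^{j+1}(\bar\Omega).
\]

\textbf{Setup.} Let $\psi=\phi-K^\circ$, and let $q$ be its homogeneous part of degree $D$, which may be zero. Choose $C_1>0$ with $\|\psi(w)-q(w)\|\le C_1(1+\|w\|)^{D-1}$. Put
\[
c=\tfrac13\,C_1^{-1/(D-1)},\qquad r=c\,\ell^{1/(D-1)} .
\]
Take $\ell$ so large that $\ell\ge\rho$, $r>\max(1,r_0)$ and $\bar\Ball_{r_0}\subseteq X_\ell$. Then
\begin{equation}\label{eq:close}
\|\psi-q\|\le\ell\quad\text{on }\Ball_{2r}.
\end{equation}
Suppose that $h$ is a homotopy as in the statement that moves no point by more than $r$. We derive a contradiction for large $\ell$.

\textbf{Step 1: the fiber is contractible.} For $s\ge r_0$, tameness makes $\psi$ a submersion over $\{\|K\|<2\rho\}$, both on $\bar\Ball_s$ and on its boundary. By Ehresmann's theorem, $\psi|_{\bar\Ball_s}$ is a trivial fiber bundle over that set. Also, $\|w\|^2$ is proper on $X_0$ and has no critical point there with $\|w\|\ge r_0$. Consequently, for $s>r_0$, the inclusions
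\begin{gather*}
X_0\cap\bar\Ball_{r_0}\subseteq X_0\cap\Ball_s\subseteq X_\rho\cap\bar\Ball_s,\\
\Ball_s\setminus X_\rho\subseteq\Ball_s\setminus X_0
\end{gather*}
are homotopy equivalences.

The map $h_1$ sends the ball $\bar\Ball_{r_0}$ into $X_\rho\cap\bar\Ball_{2r}$ and is the identity on $X_0$. So the homotopy equivalence $X_0\cap\bar\Ball_{r_0}\subseteq X_\rho\cap\bar\Ball_{2r}$ factors through a ball. These sets are therefore nonempty and contractible, and so is $X_0\cap\Ball_r$. By (T2),
\begin{equation}\label{eq:thom}
H^*(\Ball_r,\Ball_r\setminus X_\rho)\ \text{is spanned by }\psi^*u .
\end{equation}

\textbf{Step 2: passing to level $\ell$.} Since no point moves by more than $r$, each $h_t$ is a map of pairs
\[
(X_\ell,\,X_\ell\setminus\Ball_{2r})\to(X_{C\ell},\,X_{C\ell}\setminus\Ball_r).
\]
Here $h_0$ is the inclusion, and $h_1$ factors through $(X_\rho,X_\rho\setminus\Ball_r)$. So the image of the first pair in the homology of the second is contained in the image of $H_*(X_\rho,X_\rho\setminus\Ball_r)$. By (T1) and \eqref{eq:thom}, the restriction map
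\begin{equation}\label{eq:restrict}
H^*(\Ball_{2r},\Ball_{2r}\setminus X_\ell)\to H^*(\Ball_r,\Ball_r\setminus X_{C\ell})
\end{equation}
takes values in the span of $\psi^*u$.

\textbf{Step 3: passing to the leading part.} Define
\[
\Omega=\{q\ne0\},\qquad\Omega_\ell=\Ball_r\cap\{\|q\|>(C+1)\ell\}.
\]
By \eqref{eq:close},
\begin{equation}\label{eq:chain}
\Omega_\ell\subseteq\Ball_r\setminus X_{C\ell}\subseteq\Ball_{2r}\setminus X_\ell\subseteq\Omega .
\end{equation}
Let $\delta=(C+1)\ell/r^D$, which tends to $0$ as $\ell\to\infty$. Radial projection identifies $\Omega$ and $\Omega_\ell$, up to homotopy, with the subsets $\{\|q\|>0\}$ and $\{\|q\|>\delta\}$ of the unit sphere. The polynomial $\|q\|^2$ has finitely many critical values on the sphere, so for large $\ell$ it has none in $(0,2\delta^2]$. Then $\Omega_\ell\subseteq\Omega$ is a homotopy equivalence, and the restriction
\[
H^*(\R^p,\Omega)\to H^*(\Ball_r,\Omega_\ell)
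\]
is an isomorphism.

By \eqref{eq:chain}, this isomorphism factors through \eqref{eq:restrict}, so its image lies in the span of $\psi^*u$. On $\Omega_\ell$, the segment from $\psi$ to $q$ avoids $0$, by \eqref{eq:close}. Hence $\psi^*u=q^*u$ in $H^*(\Ball_r,\Omega_\ell)$. We conclude that
\begin{equation}\label{eq:span}
H^*(\R^p,\Omega)\ \text{is spanned by }q^*u .
\end{equation}

\textbf{Step 4: parity.} This step adapts the standard cohomological proof of the Borsuk--Ulam theorem. Since $d\ge1$, \eqref{eq:span} gives $H^0(\R^p,\Omega)=0$, so $\Omega\ne\emptyset$. The natural isomorphism $\tilde H^{j-1}(\Omega)\cong H^j(\R^p,\Omega)$ then shows that
\[
q^*:H^*(\R^d\setminus0)\to H^*(\Omega)
\]
is onto.

Because $D$ is even, $q(-w)=q(w)$, and $0\notin\Omega$. So $q$ factors through the double cover $\pi:\Omega\to\bar\Omega:=\Omega/\{\pm1\}$, and $\pi^*$ is onto in every degree. The middle map in (T3) is therefore zero, and $H^j(\bar\Omega)\to H^{j+1}(\bar\Omega)$ is injective for every $j$. Since $H^0(\bar\Omega)\ne0$, it follows that $H^{p+1}(\bar\Omega)\ne0$. This is impossible for a manifold of dimension $p$. \qed

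\subsection*{Proof of Theorem~\ref{thm:length}}

\textbf{Lower bound.} Replacing an odd $D$ by $D+1$ does not change $\nu$. So assume that $D$ is even and $\nu=D-1$.

By Lemma~\ref{lem:family}(3) and Proposition~\ref{prop:parity}(1), we can choose $B_0$ with $\|B_0\|_2\le1/(8n)$ such that $K^\circ:=K_{B_0}^*$ is a tame value of $\phi$ and $\|K^\circ\|\le1$. Let $\rho$ and $X_s$ be as in Proposition~\ref{prop:parity}. Choose $\eta\in(0,1)$ such that
\[
J_{B_0}(K)-\underline J_{B_0}\le2\eta\quad\Longrightarrow\quad\|K-K^\circ\|\le\rho .
\]
If $\|K\|\le4n$, then $\|B_0K\|_2\le1/2$. Such a gain stabilizes the plant $B_0$, with $\|e^{A_Kt}\|_2\le e^{-t/2}$, so
\begin{equation}\label{eq:B0}
J_{B_0}(K)\le n+\|K\|^2\le17n^2 .
\end{equation}

Let $\ell\ge9n$ and put $\Lambda=\Lambda_\phi(2n\ell,\eta)$. We may assume $\Lambda<\infty$. We move each $w\in X_\ell$ in two stages.

\emph{First stage.} Freeze the plant at $B=\beta(\phi(w))$, and follow its flow \eqref{eq:flow} from $w$ until the cost is at most $2n$. By Lemma~\ref{lem:family}(2), the initial cost is at most $n(\ell+2)\le2n\ell$. Since $\underline J_B+\eta<2n$, the stage ends in finite time and has length at most $\Lambda$. By Lemma~\ref{lem:family}(1), $\|\phi\|\le4n\ell$ throughout and $\|\phi\|\le4n$ at the end.

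\emph{Second stage.} Follow the flow of the plant $B_0$ until its gap is at most $2\eta$. By \eqref{eq:B0}, the starting point is admissible and has cost at most $2n\ell$. So this stage also ends in finite time, has length at most $\Lambda$, and satisfies $\|\phi\|\le4n\ell$. It ends in $X_\rho$.

Both stopping levels correspond to gaps in $(\eta,2n\ell]$. Neither contains an equilibrium, since that would make $\Lambda$ infinite. The cost therefore has negative derivative whenever a solution is on its stopping level. Solutions depend continuously on the initial point and on $B$, and $\beta$ is continuous. Hence both stopping times are continuous functions of $w$.

Rescaling each stage to duration $1/2$ now gives a homotopy $h_t:X_\ell\to X_{5n\ell}$. It starts at the inclusion, satisfies $h_1(X_\ell)\subseteq X_\rho$, and moves no point by more than $2\Lambda$.

A point $w\in X_0$ does not move. Its first-stage cost is at most $n(1+\|K^\circ\|)\le2n$, and its second-stage gap is zero. Proposition~\ref{prop:parity}(2), with $C=5n$, therefore gives
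\[
2\Lambda_\phi(2n\ell,\eta)\ge c\,\ell^{1/\nu}
\]
for all large $\ell$. Renaming $2n\ell$ as $\ell$ proves the lower bound.

\textbf{Upper bound.} Suppose that an $\alpha$-\PLI{} with $\alpha<1$ holds on $\cF$ with one constant $\mu$. Then every solution reaches every positive gap in finite time, and $\|\dot w\|\le-\dot\theta/(\mu\,\omega_\alpha(\theta))$. Hence, for $\ell\ge1$,
\begin{equation}\label{eq:lengthPL}
\Lambda_\phi(\ell,\eta)\le\frac1\mu\int_0^\ell\frac{ds}{\omega_\alpha(s)}\le\frac1\mu\Big(2+\frac{\ell^{1-\alpha}}{1-\alpha}\Big).
\end{equation}
By Theorem~\ref{thm:odd}, this applies to $\phi_\nu$ with $\alpha=1-1/\nu$. \qed

\subsection*{Proof of Corollary~\ref{cor:time}}

By \eqref{eq:CS}, $T_\phi(\ell,\eta)\ge\Lambda_\phi(\ell,\eta)^2/\ell$. For degree at most two we have $\nu=1$, so Theorem~\ref{thm:length} gives the lower bound. By Theorem~\ref{thm:odd},
\[
T_{\phi_\nu}(\ell,\eta)\le\frac1{\mu^2}\int_\eta^\ell\frac{ds}{\omega_{1-1/\nu}(s)^2}.
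\]
The integral is at most $\ell+\log(1/\eta)$ for $\nu=1$, and at most $3+\log(1/\eta)$ for $\nu=3$. \qed

\subsection*{Proof of Corollary~\ref{cor:exponent}}

The function $\omega_\alpha$ is nondecreasing in $\alpha$, so sufficiency follows from Theorem~\ref{thm:odd}. Conversely, suppose that a uniform $\alpha$-\PLI{} holds with $\alpha>1-1/\nu$. Decreasing $\alpha$ if necessary, we may also assume $\alpha<1$. Then \eqref{eq:lengthPL} gives $\Lambda_\phi(\ell,\eta)=o(\ell^{1/\nu})$ for every $\eta>0$, contradicting Theorem~\ref{thm:length}. \qed

\end{document}
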